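\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\algrenewcommand\algorithmicloop{\textbf{repeat}}

\title{A Short Proof for Balanced Submodular Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
J\"uttner and Szab\'o gave a min-max formula for the minimum spread of a
submodular flow, and showed that $\Oh(m^2)$ submodular function
minimizations suffice to compute it. This note gives a short,
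self-contained proof. The formula follows by eliminating one variable,
and the iteration bound by adding two inequalities. The weighted theorem
also receives a short proof, which lowers the number of minimizations to
$\Oh(n^6)$. The integral optimum costs two extra minimizations.
\end{quote}

\section{Introduction}

In balanced optimization, a solution is judged by the difference between
its largest and its smallest component. This objective was studied for
assignments by Martello, Pulleyblank, Toth and de Werra~\cite{martello},
for spanning trees by Camerini, Maffioli, Martello and
Toth~\cite{camerini}, for linear programs by Ahuja~\cite{ahuja} and for
network flows by Scutell\`a~\cite{scutella}. B\'erczi, Mendoza-Cadena and
Varga~\cite{berczi} gave a min-max formula and a Newton-type algorithm
for the same objective in inverse optimization.

J\"uttner and Szab\'o~\cite{js} solved the problem for submodular flows
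in a graph with $n$ nodes and $m$ edges. Their main result is a min-max
formula together with an algorithm using $\Oh(m^2)$ submodular function
minimizations. Their proof, the only earlier one we know of, treats
Eulerian graphs separately. For the other graphs it derives the formula
by a case analysis on an extremal pair of sets, and obtains an algorithm
with $\Oh(m^4)$ iterations. It then reaches $\Oh(m^2)$ by maintaining
the upper envelope of the constraints found so far in two ordered lists,
with rules for deleting redundant sets. For the weighted problem they
use $\Oh(n^4m^6\log^6m)$ iterations, each consisting of
$\Oh(n^2+m\log^2m)$ minimizations. That analysis rests on a lemma of
Goemans, the Erd\H{o}s--Szekeres theorem and the results of Goemans,
Gupta and Jaillet~\cite{ggj} on ring families.

Section~\ref{sec:main} proves the main result for all graphs at once.
The algorithm is a cutting-plane method in the sense of
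Kelley~\cite{kelley}. The new point is to store only \emph{the most
recent violated set for each value of in-degree minus out-degree}. When
two sets with the same value are compared, one of the two unknowns
cancels. The usual decreasing-slope argument for the Discrete Newton
Method~\cite{radzik}, which~\cite{js} uses in the Eulerian case, then
applies to every graph. No envelope and no redundancy test are needed.
Section~\ref{sec:weighted} solves the weighted problem by applying one
lemma on convex functions of a single variable twice. That lemma adapts
the look-ahead step of Dadush, Koh, Natura and V\'egh~\cite{dknv}.
Section~\ref{sec:integral} deals with integral flows. Submodular function
minimization is the only tool used without proof.

\section{Preliminaries}

Let $G=(V,A)$ be a directed graph with $|V|=n$ and $|A|=m\geq1$, and let
$\P(V)$ be the power set of $V$. For $x\in\R^A$ and $X\subseteq V$, write
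$\varrho_x(X)$ and $\delta_x(X)$ for the sum of $x$ over the edges
entering and leaving $X$, respectively. The function
$\partial_x:=\varrho_x-\delta_x$ is modular. The subscript is omitted
when $x$ is the all-one vector.

\begin{defn}
Let $b:\P(V)\to\R$ be \emph{submodular}, that is,
$b(X)+b(Y)\geq b(X\cap Y)+b(X\cup Y)$ for all $X,Y\subseteq V$. A
\emph{submodular flow} is a vector $x\in\R^A$ with
$\partial_x(X)\leq b(X)$ for all $X\subseteq V$.
\end{defn}

As in~\cite{js}, we assume the following condition, without which there
is no submodular flow:
\begin{equation}\label{eq:assume}
  b(X)\geq0\quad\text{whenever}\quad\varrho(X)=\delta(X)=0.
\end{equation}
A submodular function can be minimized in strongly polynomial time, see
e.g.~\cite{orlin}. Let $\Upsilon$ be the time of one minimization,
including the time $\Omega(m)$ needed to read the graph.

The next theorem is classical. For completeness we include a proof,
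following the textbook proof of Hoffman's circulation
theorem~\cite{schrijver}.

\begin{thm}[Frank~\cite{frank}]\label{thm:frank}
Let $l,u\in\R^A$ and $l\leq u$. Then $g:=b-\varrho_l+\delta_u$ is
submodular, and a submodular flow $x$ with $l\leq x\leq u$ exists if and
only if $g\geq0$. In that case one can be found by $m$ submodular
function minimizations, and it is integral if $b$, $l$ and $u$ are.
\end{thm}

\begin{proof}
Since $g=b-\partial_l+\delta_{u-l}$, counting the contribution of each
edge gives
\begin{equation}\label{eq:cross}
  g(X)+g(Y)\geq g(X\cap Y)+g(X\cup Y)+\sum_e\big(u(e)-l(e)\big),
\end{equation}
where $e$ runs over the edges between $X\setminus Y$ and $Y\setminus X$.
Thus $g$ is submodular. If $x$ exists, then
$\varrho_l-\delta_u\leq\partial_x\leq b$, so $g\geq0$.

Conversely, let $g\geq0$. Take an edge $e$, let $r:=u(e)-l(e)$, and let
$t$ be the least of $r$ and the values $g(X)$ of the sets entered by $e$.
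One minimization finds $t$. Replace both bounds of $e$ by $l(e)+t$. This
lowers $g$ by $t$ on the sets entered by $e$, and by $r-t$ on the sets
$Y$ left by $e$. If $t<r$, then $t=g(X)$ for a set $X$ entered by $e$,
and~\eqref{eq:cross} gives $g(Y)\geq r-t$. Hence $g$ stays nonnegative.
Once every edge has been treated, $l=u$ is the required flow.
\end{proof}

\section{Balanced Submodular Flows}\label{sec:main}

\begin{prob}\label{prob:main}
The \emph{spread} of $x\in\R^A$ is $\max_ex(e)-\min_ex(e)$. Determine the
minimum spread $\sigma^*$ of a submodular flow, and a flow attaining it.
\end{prob}

For $\kappa\in\R$ and $\sigma\geq0$, let
\begin{equation}\label{eq:g}
  g_{\kappa,\sigma}(X):=b(X)+\sigma\delta(X)-\kappa\partial(X).
\end{equation}
By Theorem~\ref{thm:frank}, this function is submodular, and it is
nonnegative exactly when some submodular flow has all its values in
$[\kappa,\kappa+\sigma]$. So we seek the least $\sigma\geq0$ such that
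$g_{\kappa,\sigma}\geq0$ for some $\kappa$.

\subsection{The Min-Max Formula}

\begin{defn}
For a family $\F\subseteq\P(V)$, let $\tau(\F)$ be the largest of $0$ and
the numbers
\begin{align}
  &\frac{-b(X)}{\delta(X)}
  &&(X\in\F,\ \partial(X)=0<\delta(X)),\label{eq:single}\\
  &\frac{b(X)\partial(Y)-b(Y)\partial(X)}
        {\delta(Y)\partial(X)-\delta(X)\partial(Y)}
  &&(X,Y\in\F,\ \partial(X)>0>\partial(Y)).\label{eq:pair}
\end{align}
\end{defn}

The denominator in~\eqref{eq:pair} is positive, because
$\delta(Y)\geq-\partial(Y)>0$.

\begin{thm}[J\"uttner and Szab\'o~\cite{js}]\label{thm:minmax}
$\sigma^*=\tau(\P(V))$.
\end{thm}

If $G$ is Eulerian, i.e.\ $\partial\equiv0$, then only~\eqref{eq:single}
occurs, and this is Theorem~3.3 of~\cite{js}. Otherwise some $Y$ has
$\partial(Y)<0$, and~\eqref{eq:single} is the fraction~\eqref{eq:pair}
evaluated at $\partial(X)=0$. This gives Theorem~3.5 of~\cite{js}.

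\begin{lem}\label{lem:elim}
Let $\F\subseteq\P(V)$ and $\sigma\geq0$. There is a $\kappa$ such that
$g_{\kappa,\sigma}\geq0$ on $\F$ if and only if $\sigma\geq\tau(\F)$.
\end{lem}

\begin{proof}
We apply Fourier--Motzkin elimination to $\kappa$. If $\partial(X)=0$,
then the inequality $g_{\kappa,\sigma}(X)\geq0$ does not involve
$\kappa$. It holds by~\eqref{eq:assume} if $\delta(X)=0$, and otherwise
it says that $\sigma$ is at least~\eqref{eq:single}. The sets with
$\partial(X)>0$ and those with $\partial(Y)<0$ give the bounds
\begin{equation}\label{eq:bounds}
  \kappa\leq\frac{b(X)+\sigma\delta(X)}{\partial(X)}
  \qquad\text{and}\qquad
  \kappa\geq\frac{b(Y)+\sigma\delta(Y)}{\partial(Y)}.
\end{equation}
These have a common solution exactly when no lower bound exceeds an upper
bound. For the pair $X,Y$, this says that $\sigma$ is at
least~\eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
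Take $\F=\P(V)$ in Lemma~\ref{lem:elim}.
\end{proof}

\subsection{Algorithm for Arbitrary Graphs}

Algorithm~\ref{alg:main} stores at most one set for each value of
$\partial$. Line~\ref{line:kappa} can always be carried out by
Lemma~\ref{lem:elim}: take, say, the solution of~\eqref{eq:bounds}
nearest to $0$. Thus $g_{\kappa,\sigma}\geq0$ on $\F$ at the start of
every iteration.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
  \State $\F:=\emptyset$, $\kappa:=0$, $\sigma:=0$
  \Loop
    \State Let $C\subseteq V$ minimize $g_{\kappa,\sigma}$
    \If{$g_{\kappa,\sigma}(C)\geq0$} \Return $\kappa,\sigma$ \EndIf
    \State Add $C$ to $\F$, replacing the member $C'$ with
      $\partial(C')=\partial(C)$ if there is one
    \State $\sigma:=\max\{\sigma,\tau(\F)\}$\label{line:sigma}
    \State Choose $\kappa$ such that $g_{\kappa,\sigma}\geq0$ on
      $\F$\label{line:kappa}
  \EndLoop
\end{algorithmic}
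\caption{Computing the minimum spread}\label{alg:main}
\end{algorithm}

\begin{lem}\label{lem:drop}
Whenever $C$ replaces $C'$, we have $\delta(C)<\delta(C')$.
\end{lem}

\begin{proof}
At this moment $g_{\kappa,\sigma}(C)<0\leq g_{\kappa,\sigma}(C')$. The
set $C'$ minimized $g_{\kappa',\sigma'}$ for some earlier values
$\kappa'$ and $\sigma'\leq\sigma$. Since $\partial(C)=\partial(C')$, the
terms containing $\kappa$ and $\kappa'$ cancel from both comparisons,
leaving
\begin{align*}
  b(C)+\sigma\delta(C)&<b(C')+\sigma\delta(C'),\\
  b(C')+\sigma'\delta(C')&\leq b(C)+\sigma'\delta(C).
\end{align*}
Adding these gives $(\sigma-\sigma')\big(\delta(C)-\delta(C')\big)<0$.
\end{proof}

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} returns $\sigma^*$ after at most
$(2m+1)(m+1)+1$ iterations, and after at most $m+2$ if $G$ is Eulerian.
It solves Problem~\ref{prob:main} in $\Oh(m^2\Upsilon)$ time. If
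$\sigma^*>0$, it also finds a set or a pair attaining the maximum in
Theorem~\ref{thm:minmax}.
\end{thm}

\begin{proof}
The values of $\partial$ lie in $\{-m,\dots,m\}$, and only $0$ occurs if
$G$ is Eulerian. The values of $\delta$ lie in $\{0,\dots,m\}$, so by
Lemma~\ref{lem:drop} there are at most $m+1$ insertions for each value of
$\partial$. This proves both iteration bounds.

Since $\tau(\F)\leq\tau(\P(V))=\sigma^*$, we always have
$\sigma\leq\sigma^*$. At termination $g_{\kappa,\sigma}\geq0$, so
$\sigma=\sigma^*$, and Theorem~\ref{thm:frank} yields an optimal flow by
$m$ more minimizations. If $\sigma^*>0$, then the set or pair that last
raised $\sigma$ attains the maximum.

Finally, $|\F|\leq2m+1$, and in line~\ref{line:sigma} only the terms
involving $C$ can exceed $\sigma$. Hence an iteration takes one
minimization and $\Oh(m)$ further operations.
\end{proof}

This completes the proof of the main result of~\cite{js}. The remaining
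sections treat its extensions.

\section{Weighted Balanced Submodular Flows}\label{sec:weighted}

\begin{prob}\label{prob:weighted}
Given positive weights $c\in\R^A$, determine the minimum $\sigma^*$ of
$\max_ec(e)x(e)-\min_ec(e)x(e)$ over all submodular flows $x$, and a flow
attaining it.
\end{prob}

Let $w(e):=1/c(e)$. The weighted values of $x$ lie in
$[\kappa,\kappa+\sigma]$ exactly when
$\kappa w\leq x\leq(\kappa+\sigma)w$. In this section, define
$g_{\kappa,\sigma}$ and $\tau$ using $\delta_w,\partial_w$ in place of
$\delta,\partial$. Since $w>0$, the proof of Lemma~\ref{lem:elim} applies
unchanged, and so $\sigma^*=\tau(\P(V))$. This is Theorem~4.4
of~\cite{js}. Only the running time needs a new argument.

\begin{thm}\label{thm:weighted}
The optimum $\sigma^*$ of Problem~\ref{prob:weighted} can be found by
$\Oh(n^6)$ submodular function minimizations, together with a maximizing
set or pair if $\sigma^*>0$. An optimal flow takes $m$ further
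minimizations.
\end{thm}

\subsection{Counting Scales}

\begin{defn}
The \emph{scale} of a number $y>0$ is the integer $j$ with
$2^j\leq y<2^{j+1}$. Zero has no scale.
\end{defn}

The next lemma is a variant of a bound of Goemans, Gupta and
Jaillet~\cite{ggj}. Its proof replaces their ring families by a
decomposition taken from Devanur, Dughmi, Schwartz, Sharma and
Singh~\cite{devanur}.

\begin{lem}\label{lem:scales}
The values of a nonnegative submodular function $h:\P(V)\to\R$ have at
most $4n^2$ different scales.
\end{lem}

\begin{proof}
For distinct nodes $u,v$, let $X_{uv}$ minimize $h$ among the sets
containing $u$ but not $v$, and let $a_{uv}:=h(X_{uv})$. Every set
$X\neq\emptyset,V$ equals $\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}$.
As $h\geq0$, both $h(S\cup T)$ and $h(S\cap T)$ are at most $h(S)+h(T)$
for all $S,T\subseteq V$. Hence
\[
  \max_{u\in X,\,v\notin X}a_{uv}\ \leq\ h(X)\ \leq
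  \sum_{u\in X,\,v\notin X}a_{uv}.
\]
So if $h(X)$ has scale $j$, then
\[
  \sum_{(u,v):\ a_{uv}<2^{j+1}}2^{-j}a_{uv}\ \geq\ 1.
\]
Sum the left-hand side over all $j\in\Z$. Each pair $(u,v)$ contributes
at most $2+1+\frac12+\dots=4$. Thus at most $4n(n-1)$ scales occur, and
$\emptyset$ and $V$ add at most two.
\end{proof}

The second tool is proved in Appendix~\ref{app:hz}. If $f$ is the maximum
of a finite set $L$ of affine functions on $\R$, we call $\ell\in L$
\emph{active} at $t$ when $\ell(t)=f(t)$.

\begin{lem}\label{lem:search}
Suppose that $f=\max L$ has a minimizer $t^*$ in a given open interval
$(p,q)$, and that an oracle returns an active member of $L$ at any
$t\in[p,q]$. Suppose also that the \emph{gaps} $f(t^*)-\ell(t^*)$,
$\ell\in L$, have at most $N$ scales. Then $\Oh(N+1)$ oracle calls and
arithmetic operations find a minimizer of $f$, together with either a
constant member, or a decreasing and an increasing member, active there.
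\end{lem}

\subsection{Computing the Spread for a Fixed Midpoint}

We describe the interval $[\kappa,\kappa+\sigma]$ by its midpoint $\mu$.
The function $d:=(\varrho_w+\delta_w)/2=\delta_w+\partial_w/2$ is
nonnegative and submodular, and
\[
  h_{\mu,\sigma}:=g_{\mu-\sigma/2,\,\sigma}=b+\sigma d-\mu\partial_w.
\]
By~\eqref{eq:assume}, $h_{\mu,\sigma}(X)\geq0$ whenever $d(X)=0$.
Therefore, for every $\mu\in\R$, the least $\sigma\geq0$ with
$h_{\mu,\sigma}\geq0$ is
\begin{equation}\label{eq:s}
  s(\mu):=\max\big(\{0\}\cup\{\lambda_X(\mu):d(X)>0\}\big),
  \quad\text{where}\quad
  \lambda_X(\mu):=\frac{\mu\partial_w(X)-b(X)}{d(X)}.
\end{equation}
Thus $\sigma^*=\min_\mu s(\mu)$.

\begin{lem}\label{lem:inner}
For any $\mu$, a function in~\eqref{eq:s} that is active at $\mu$ can be
found by $\Oh(n^2)$ submodular function minimizations.
\end{lem}

\begin{proof}
One minimization tests whether $h_{\mu,0}\geq0$, in which case the zero
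function is active. Otherwise $s(\mu)>0$. Let
$\varepsilon:=\frac14\min_ew(e)$, and let $f(\sigma)$ be the maximum of
the increasing function $\varepsilon\sigma$ and the functions
\[
  \varepsilon\sigma-h_{\mu,\sigma}(X)\qquad(d(X)>0).
\]
The latter are decreasing, since $d(X)\geq2\varepsilon$. For
$\sigma\geq0$, one minimization of $h_{\mu,\sigma}$ gives an active
function.

The function $f$ decreases strictly up to $s(\mu)$ and equals
$\varepsilon\sigma$ from there on. So $s(\mu)$ is its only minimizer, and
$0<s(\mu)<f(0)/\varepsilon$. The nonzero gaps are values of the
nonnegative submodular function $h_{\mu,s(\mu)}$. By
Lemmas~\ref{lem:scales} and~\ref{lem:search}, $\Oh(n^2)$ minimizations
find $s(\mu)$ and a decreasing function active there. The corresponding
set $X$ has $h_{\mu,s(\mu)}(X)=0$, that is, $\lambda_X(\mu)=s(\mu)$.
\end{proof}

\subsection{Finding the Best Midpoint}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
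If $\partial_w\equiv0$, then all functions in~\eqref{eq:s} are constant,
and one application of Lemma~\ref{lem:inner} suffices. Otherwise there
are nodes $u,v$ with $\partial_w(\{u\})>0>\partial_w(\{v\})$. Define $p$
and $q$ by
\[
  \lambda_{\{v\}}(p)=\lambda_{\{u\}}(q)=s(0)+1.
\]
At a minimizer $\mu^*$ of $s$, both of these functions are at most
$s(0)$, so $p<\mu^*<q$. The gaps at $\mu^*$ are $\sigma^*$ and the numbers
\[
  \sigma^*-\lambda_X(\mu^*)=\frac{h_{\mu^*,\sigma^*}(X)}{d(X)}.
\]
The numerator and the denominator are nonnegative submodular functions,
so each has at most $4n^2$ scales. A quotient of numbers of scales $i$
and $j$ has scale $i-j$ or $i-j-1$. Hence the gaps have $\Oh(n^4)$
scales, and Lemma~\ref{lem:search} minimizes $s$ by $\Oh(n^4)$
applications of Lemma~\ref{lem:inner}.

Let $\mu$ be the minimizer found and $\kappa:=\mu-\sigma^*/2$. Then
$g_{\kappa,\sigma^*}\geq0$, and Theorem~\ref{thm:frank} gives the flow.
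If $\sigma^*>0$, then the active functions returned come from sets on
which $g_{\kappa,\sigma^*}$ vanishes. We get either one set with
$\partial_w(X)=0<\delta_w(X)$, or two sets with
$\partial_w(X)>0>\partial_w(Y)$ whose bounds~\eqref{eq:bounds} coincide.
Accordingly, \eqref{eq:single} or~\eqref{eq:pair} equals $\sigma^*$.
\end{proof}

\section{Balanced Integral Submodular Flows}\label{sec:integral}

Return to the unweighted problem and let $b$ be integral. Let
$\kappa^*,\sigma^*$ be the output of Algorithm~\ref{alg:main}, and let
$k:=\lceil\sigma^*\rceil$.

\begin{claim}
The minimum spread of an integral submodular flow is $k$ if
$g_{\lfloor\kappa^*\rfloor,k}\geq0$ or $g_{\lceil\kappa^*\rceil,k}\geq0$,
and it is $k+1$ otherwise.
\end{claim}

\begin{proof}
The minimum is an integer and is at least $k$. By
Theorem~\ref{thm:frank}, it equals $k$ exactly when $g_{\kappa,k}\geq0$
for an integer $\kappa$. The real numbers $\kappa$ with this property
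form an interval containing $\kappa^*$, so it is enough to test
$\lfloor\kappa^*\rfloor$ and $\lceil\kappa^*\rceil$. The minimum is at
most $k+1$ by the same theorem, because
$[\lfloor\kappa^*\rfloor,\lfloor\kappa^*\rfloor+k+1]$ contains
$[\kappa^*,\kappa^*+\sigma^*]$.
\end{proof}

\section{Conclusions}

The min-max formula and the $\Oh(m^2)$ bound of J\"uttner and Szab\'o
follow from the classical feasibility condition and two elementary
observations, Lemmas~\ref{lem:elim} and~\ref{lem:drop}. With weights, one
counts scales instead of integer values, and $\Oh(n^6)$ minimizations
determine the optimum.

\begin{thebibliography}{99}

\bibitem{ahuja}
R.~K. Ahuja. The balanced linear programming problem.
\emph{European J. Oper. Res.} 101 (1997).

\bibitem{berczi}
K.~B\'erczi, L.~M. Mendoza-Cadena and K.~Varga. Newton-type algorithms
for inverse optimization II: weighted span objective. arXiv:2302.13414.

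\bibitem{camerini}
P.~M. Camerini, F.~Maffioli, S.~Martello and P.~Toth. Most and least
uniform spanning trees. \emph{Discrete Appl. Math.} 15 (1986).

\bibitem{dknv}
D.~Dadush, Z.~K. Koh, B.~Natura and L.~A. V\'egh. An accelerated
Newton--Dinkelbach method and its application to two variables per
inequality systems. arXiv:2004.08634.

\bibitem{devanur}
N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma and M.~Singh. On the
approximation of submodular functions. arXiv:1304.4948.

\bibitem{frank}
A.~Frank. Finding feasible vectors of Edmonds--Giles polyhedra.
\emph{J. Combin. Theory Ser. B} 36 (1984).

\bibitem{ggj}
M.~X. Goemans, S.~Gupta and P.~Jaillet. Discrete Newton's algorithm for
parametric submodular function minimization. In \emph{Proc. IPCO}, 2017.

\bibitem{hz}
G.~Y. Handler and I.~Zang. A dual algorithm for the constrained shortest
path problem. \emph{Networks} 10 (1980).

\bibitem{js}
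A.~J\"uttner and E.~Szab\'o. Balanced submodular flows.
arXiv:2308.12404.

\bibitem{kamiyama}
N.~Kamiyama. A simple discrete Newton method for the quickest
transshipment problem. arXiv:2611.07369.

\bibitem{kelley}
J.~E. Kelley, Jr. The cutting-plane method for solving convex programs.
\emph{J. SIAM} 8 (1960).

\bibitem{martello}
S.~Martello, W.~R. Pulleyblank, P.~Toth and D.~de Werra. Balanced
optimization problems. \emph{Oper. Res. Lett.} 3 (1984).

\bibitem{orlin}
J.~B. Orlin. A faster strongly polynomial time algorithm for submodular
function minimization. \emph{Math. Program.} 118 (2009).

\bibitem{radzik}
T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of
Combinatorial Optimization}, Springer, 2013.

\bibitem{schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and
Efficiency}. Springer, 2003.

\bibitem{scutella}
M.~G. Scutell\`a. A strongly polynomial algorithm for the uniform
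balanced network flow problem. \emph{Discrete Appl. Math.} 81 (1998).

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Handler--Zang Method with Look-Ahead}\label{app:hz}

The method of Handler and Zang~\cite{hz}, also used in~\cite{js},
evaluates $f$ where the supporting lines at the two ends of the current
interval cross. Algorithm~\ref{alg:hz} also tries a step twice as long
from either end. This step and the halving argument below are two-sided
versions of those given for Newton's method in~\cite[Lemma~3.4]{dknv}.
Kamiyama~\cite{kamiyama} combines a look-ahead step with a count of
scales for quickest transshipments.

Let $\ell_t$ be the answer of the oracle at $t$. If an answer is a
constant function, then $t$ is a minimizer, and we stop at once and
return $t,\ell_t$.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
  \State Query $\ell_p$ and $\ell_q$
  \Loop
    \State Let $z$ solve $\ell_p(z)=\ell_q(z)$, and query $\ell_z$
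    \If{$f(z)=\ell_p(z)$} \Return $z,\ell_p,\ell_q$ \EndIf
    \State $(t_1,t_2,t_3):=(z,\ 2z-p,\ 2z-q)$
    \For{$i=1,2,3$}
      \If{$p<t_i<q$}
        \State Set $p:=t_i$ if $\ell_{t_i}$ is decreasing, and $q:=t_i$
          if it is increasing
      \EndIf
    \EndFor
  \EndLoop
\end{algorithmic}
\caption{Minimizing a maximum of affine functions}\label{alg:hz}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
For the analysis, translate so that $t^*=0$ and $f(0)=0$. Since
$\ell_t(0)\leq0\leq\ell_t(t)$, a nonconstant $\ell_t$ is decreasing if
$t<0$ and increasing if $t>0$. So throughout the run $\ell_p$ is
decreasing, $\ell_q$ is increasing, and $p\leq0\leq q$. As these lines
are active at $p$ and $q$, they cross in $[p,q]$, and
\[
  \ell_p(z)=\min_t\max\{\ell_p(t),\ell_q(t)\}\leq f(0)=0.
\]
Hence a returned point is a minimizer. If $z\in\{p,q\}$, the algorithm
stops.

Call a completed iteration \emph{left} if $\ell_z$ is decreasing, and
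\emph{right} otherwise. We show that there are at most $2N$ left
iterations; the right ones are symmetric. Write
$\ell_p(t)=-\alpha t-D$, so that $D$ is one of the gaps, and let
$P:=\alpha|p|$. By convexity $\alpha$ never increases, so neither does
$P$. We claim that in a left iteration the new value $P'$ satisfies
\begin{equation}\label{eq:halve}
  P'\leq D\leq P\qquad\text{and}\qquad P'\leq P/2.
\end{equation}

Here $p<z\leq0$, and the new left endpoint lies in $[z,0]$, so
$P'\leq\alpha|z|$. The inequalities $\ell_p(z)\leq0\leq\ell_p(p)$ read
$\alpha|z|\leq D\leq P$, which proves the first part. For the second, let
$y:=2z-p$. If $y\geq0$, then $|z|\leq|p|/2$ and we are done. If $y<0$,
then $y$ becomes the left endpoint. Its line has some slope $-\beta<0$,
and
\[
  2\beta(z-p)=\ell_y(p)-\ell_y(y)\leq f(p)
  \leq\ell_p(p)-\ell_p(z)=\alpha(z-p).
\]
Thus $\beta\leq\alpha/2$, and~\eqref{eq:halve} follows. Note also that
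$D>0$, since otherwise $z=0$ and $f(z)=\ell_p(z)$.

Let $D_k,P_k$ be the values at the start of the $k$th left iteration.
By~\eqref{eq:halve},
\[
  D_j\leq P_j\leq P_{k+1}/2\leq D_k/2\qquad\text{for all }j\geq k+2.
\]
So at most two of the $D_k$ have any given scale, and there are at most
$2N$ left iterations. Altogether there are at most $4N+1$ iterations,
each with at most three oracle calls.
\end{proof}

Every new query point is a crossing $z$ of two members of $L$, or is
$2z$ minus an earlier point. For rational data, the encoding lengths
therefore grow at most linearly with the number of iterations. Hence the
algorithm of Theorem~\ref{thm:weighted} is strongly polynomial.

\end{document}
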